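# Asymptotically Optimal Assembly of Separated Triple Repeats in Genomes of Bounded Copy Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MultiBridging algorithm of Bresler, Bresler and Tse is guaranteed to succeed only when every copy of every triple repeat is bridged, whereas their lower bound asks for one bridged copy. This leaves a gap of a factor 3 or more in coverage depth. For error-free reads of length $L$, sampled uniformly at a known rate $\lambda$, we give a polynomial-time algorithm whose error bound charges each long triple repeat a multiple of $e^{-\lambda\tau}$. The exponent $\tau$ is explicit, and is two to three times the exponent guaranteed for MultiBridging. The constants and an additive remainder depend on the largest copy number of a $K$-mer, where $K\le L/2$. Under a separation condition on the triple repeats, we prove a minimax lower bound with the same exponent. For bounded copy number, long genomes and small error probability, this closes the gap to a factor $1+o(1)$ whenever separation holds and the remainder is negligible. We give two explicit regimes in which it is negligible.

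## 1 Introduction

### 1.1 Problem statement

An assembler must recover a genome from reads whose positions are unknown. Bresler, Bresler and Tse [3] asked how many reads are needed for complete reconstruction, and whether an efficient algorithm can manage with that number.

We work in their model. The genome $\mathbf s$ is a circular sequence of length $G$ that is not a power of a shorter sequence. Reads are error-free and have length $L$, with $2\le L<G$. The numbers of reads starting at the $G$ positions are independent Poisson variables of mean $\lambda$, so $N=\lambda G$ reads are expected. Reconstruction is up to rotation.

The main theorem of [3], their Theorem 6, says that MultiBridging returns $\mathbf s$ provided that

- (a) every pair of interleaved repeats has a bridged copy,
- (b) all three copies of every triple repeat are bridged, and
- (c) the reads cover $\mathbf s$.

Conditions (a) and (c) also appear in their lower bound, but (b) appears there with one copy in place of three. A copy of length $\ell$ is unbridged with probability $e^{-\lambda\Delta}$, where $\Delta=(L-\ell-1)^+$. A triple repeat therefore contributes $3e^{-\lambda\Delta}$ to their upper bound and about $e^{-3\lambda\Delta}$ to their lower bound. The corresponding coverage depths differ by a factor 3.72 at error probability 1%, and by a factor 3 in the limit.

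To our knowledge, later guarantees have kept this requirement. It appears in the extension to noisy reads [7] and in the overlap-graph algorithm Not-So-Greedy [13]. The partial assembly guarantee of [12] needs each triple repeat to have all or none of its copies bridged. HINGE [6] collapses unbridged repeats and resolves some of them by traversing the resulting graph. Bankevich [2] represents all genomes consistent with the reads, taking multiplicity constraints as input. None of these determines the coverage that a triple repeat requires.

### 1.2 Results

The answer depends on how the three copies diverge. For a triple repeat $Y$, let $P$ be the largest number of further bases on which some two of its copies agree to the left. Define $Q$ likewise on the right, and put

$$\tau(Y)=2\Delta+(\Delta-P-Q)^+ . \tag{1}$$

Thus $2\Delta\le\tau\le3\Delta$.

Our main result, Theorem 3, concerns an algorithm we call FlowBridging. Its error bound keeps the probability that (a) fails, and replaces $3e^{-\lambda\Delta}$ by a multiple of $e^{-\lambda\tau}$. The constants and an additive remainder depend on the largest copy number $f$ of a $K$-mer, for any chosen $K\le L/2$.

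Theorem 1 gives a lower bound with the same terms $e^{-\lambda\tau}$, for families of triple repeats that are *separated* in the sense of Section 2.2. When $P+Q>0$, its exponent is smaller than the triple-repeat exponent $3\Delta$ of [3], so the lower bound improves as well.

Corollary 4 combines the two. Suppose $f$ is bounded, $G$ is large, the target error is small, and a separated family carries a fixed fraction of the triple-repeat terms. Then FlowBridging needs only $1+o(1)$ times the coverage demanded by the lower bounds, in either of two regimes:

- $K=o(L)$, and both $L$ and the number of repeats of length at least $K$ are $G^{o(1)}$;
- the coverage depth is at least a large multiple of $f\ln G$.

Unlike the theorem of [3], our guarantee is probabilistic. It uses uniform sampling and an estimate of $\lambda$, and its remainder exceeds the probability that (c) fails. So it does not supersede that theorem on every instance. Some price is unavoidable: Proposition 2 shows that no algorithm has a guarantee under (a), (c) and "two of three copies bridged".

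Section 2 contains the lower bounds and Section 3 the algorithm. Proofs are in the appendices.

## 2 Lower bounds

### 2.1 Coverage and interleaved repeats

We use the definitions of [3]. A *repeat* is a pair of distinct occurrences of a word, called *copies*, that cannot be extended to a longer equal pair. A *triple repeat* is defined in the same way with three copies. Two repeats are *interleaved* if their four start positions are distinct and alternate around the circle. A read *bridges* a copy if it covers the copy and one more base on each side. The $\Delta$ start positions of such reads form the *window* of the copy.

Two lower bounds for error probability $\epsilon$ are known. The coverage bound of Lander and Waterman [8] implies $\lambda L\ge\ln(G/L)$. Building on Ukkonen [14], the lower bound of [3] requires $P_{\rm int}(\lambda)\le2\epsilon$, where $P_{\rm int}$ is the probability that (a) fails.

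### 2.2 Triple repeats

The following notation is used throughout.

- $K$ is an integer with $1\le K\le L/2$, and every $K$-mer occurs at most $f$ times in $\mathbf s$.
- $n$ is the number of repeats of length at least $K$.
- $\rho=\lfloor L/(10f)\rfloor$, and $\mathcal T$ is the set of triple repeats with $\Delta\le\rho$.
- For $Y\in\mathcal T$, $f_Y$ counts the occurrences of the word obtained by trimming $\rho$ bases from each end of $Y$. Since $L-1-3\rho\ge K$, we have $f_Y\le f$.
- $S(\lambda)=\sum_{Y\in\mathcal T}e^{-\lambda\tau(Y)}$.

A triple repeat causes confusion because two of the three segments between its copies can be exchanged. If those segments are equal, however, the exchange gives back $\mathbf s$. The next definition rules this out.

A family $\mathcal Y\subseteq\mathcal T$ is *separated* if its $3|\mathcal Y|$ windows are nonempty and pairwise disjoint, and each $Y\in\mathcal Y$ satisfies at least one of the following:

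- (S1) $\min(P,Q)<\Delta$;
- (S2) after each window of $Y$, and before the next window of the family, there starts a $K$-mer that is unique in $\mathbf s$.

**Theorem 1.** *Let $\mathcal Y$ be separated. For every algorithm there is a sequence, with the same length and $K$-mer counts as $\mathbf s$, on which its error probability is at least*
$$\frac14\min\Big\{\sum_{Y\in\mathcal Y}e^{-\lambda\tau(Y)},\ \frac18\Big\}.$$
*If $\mathcal Y=\{Y\}$, the error probability is at least $\frac12e^{-\lambda\tau(Y)}$ on $\mathbf s$ or on the sequence obtained by the exchange at $Y$. If all of $\mathcal T$ satisfies (S1), some separated family carries at least a fraction $1/\binom f3$ of $S(\lambda)$.*

### 2.3 Tandem repeats

Without a bound on the copy number, the exponent $\Delta$ of MultiBridging cannot be improved in general.

**Proposition 2.** *Let $L\ge4$, and consider $\mathtt A^{L}\mathtt G\,\mathtt C^{L-1}\mathtt T$ and $\mathtt A^{L-1}\mathtt G\,\mathtt C^{L}\mathtt T$. There is a read set which, for both sequences, satisfies (a) and (c) and bridges at least two copies of every triple repeat. Moreover, every algorithm errs with probability at least $\frac12e^{-\lambda}$ on one of the two, although all their triple repeats have $\Delta\ge1$ and $\tau\ge2$.*

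## 3 Towards optimal assembly

### 3.1 Background

Let $\mathbb B$ be the de Bruijn graph whose vertices are all $(L-1)$-mers and whose edges are all $L$-mers. Write $m(\cdot)$ for the number of occurrences in $\mathbf s$, and $r(e)$ for the number of reads equal to $e$. Then $m$ is a circulation on $\mathbb B$, and the $r(e)$ are independent Poisson variables of mean $\lambda m(e)$.

Up to a constant, the log-likelihood of a circulation $x$ is $\sum_e(r(e)\ln x(e)-\lambda x(e))$. This is linear in $x$ when $x(e)\in\{1,2\}$ on the reads.

Estimating multiplicities by network flow goes back to Myers [10], and maximizing likelihood in this way to Medvedev and Brudno [9]; see also [15, 4]. As Ghodsi [4] points out, the optimal flow need not be connected. What we add is an error analysis, and a step that turns ties between optimal flows into a single sequence. That step builds on the Eulerian cycle methods of [11, 3, 6].

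### 3.2 FlowBridging

**Algorithm.** *Input:* the reads and an estimate $\hat\lambda$ of $\lambda$.

1. Merge every ordered pair of reads along each of their overlaps, of lengths $0$ to $L-1$. Let $H\subseteq\mathbb B$ consist of the $L$-mers of the merged strings.
2. Call an integer circulation $x$ on $H$ *feasible* if $0\le x\le2$ and $x(e)\ge1$ whenever $r(e)>0$. Find a feasible $x$ maximizing
$$\Phi(x)=\sum_e\big(r(e)\ln2-\hat\lambda\big)x(e).$$
3. Call an edge *free* if two maximizers differ on it. Keep the edges that are free or have $x>0$. Contract each connected component formed by the edges that are free or have $x=2$.
4. Find an Eulerian cycle of the contracted graph. Join consecutive edges by directed paths inside the contracted components, and output the sequence spelled.

The algorithm declares failure if a step cannot be carried out. It does not use $K$ or $f$. Put
$$\Lambda(k)=k!+\binom{\binom k2}{2},\qquad\text{so that }\Lambda(3)=9.$$

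**Theorem 3.** *Let $0<\delta\le\frac12$, and let $\hat\lambda$ be a fixed number with $|\hat\lambda-\lambda|\le\delta\lambda/24$. The error probability of FlowBridging is at most*
$$P_{\rm int}(\lambda)+\sum_{Y\in\mathcal T}\Lambda(f_Y)\,e^{-\lambda\tau(Y)}+\mathcal R,$$
*where*
$$\mathcal R=C_fL^2\Big[(n+1)\,e^{-\delta\lambda L/(240f)}+G\,e^{-(1-\delta)\lambda(L-K)}\Big]$$
*and $C_f$ depends only on $f$.*

The proof examines the cycles along which the true flow $m$ could be altered. Long cycles are unlikely to raise $\Phi$, and account for $\mathcal R$. The main step, Lemma 8, concerns short cycles. Each of them either exchanges the two copies of a single repeat, or creates or destroys at least $\tau(Y)$ distinct $L$-mers for a nearby triple repeat $Y$. Steps 3 and 4 undo the exchanges.

### 3.3 Gap to lower bound

**Corollary 4.** *Fix $f$, $\eta>0$ and $B\ge1$, and then fix a sufficiently small $\epsilon>0$. Let $G\to\infty$ along instances with this $f$. Suppose that*
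$$\lambda_0L\ge\ln(G/L),\qquad P_{\rm int}(\lambda_0)+S(\lambda_0)\le B\epsilon,\qquad \lambda\ge(1+\eta)\lambda_0 .$$
*Assume also that either*

1. *$K=o(L)$ and $(n+1)L=G^{o(1)}$, or*
2. *$\lambda L\ge2000f\ln G$.*

*Then FlowBridging with $\hat\lambda=\lambda$ has error probability at most $\epsilon$ for all large $G$.*

Suppose a separated family carries a fixed fraction $\gamma$ of $S$. The conditions on $\lambda_0$ then follow from the three lower bounds of Section 2, with $B=2+4/\gamma$. So the algorithm is within a factor $1+\eta$ of those bounds. In case 1 this holds all the way down to the Lander–Waterman depth. In case 2 there is no restriction on the number of repeats.

For a direct comparison with [3], suppose that one triple repeat dominates, with $f_Y=3$ and $P=Q=0$, and that $\mathcal R$ is negligible. Relative to the lower-bound depth used there, the depths required are as follows.

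| Guarantee | Ratio | $\epsilon=10^{-2}$ | $\epsilon\to0$ |
|---|---|---|---|
| MultiBridging | $3\ln(3/\epsilon)/\ln(1/\epsilon)$ | 3.72 | 3 |
| FlowBridging | $\ln(9/\epsilon)/\ln(1/\epsilon)$ | 1.48 | 1 |

For general $P$ and $Q$, the limiting improvement is the factor $\tau/\Delta\in[2,3]$.

## 4 Complexity

With $N$ reads, $H$ has $O(N^2L^2)$ edges. Step 2 is a minimum-cost circulation problem. We can test whether $e$ is free by solving it again with $x(e)$ fixed to $0$, $1$ and $2$. The tolerance in Theorem 3 allows $\hat\lambda/\ln2$ to be rational. The running time is therefore polynomial, independently of $f$.

## 5 Discussions and extensions

The dependence on copy number is the main limitation. We have not optimized $C_f$, and do not claim that $\mathcal R$ is small at the sizes of present sequencing projects. The factor $1/f$ in its first exponent is of the right order, however. For $K=\lfloor L/2\rfloor$, the sequences of Proposition 2 have $f\approx L/2$, $\mathcal T=\emptyset$ and $P_{\rm int}=0$, yet force an error probability of $\frac12e^{-\lambda}$.

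We leave open the optimal coverage when $f$ grows quickly, and for triple repeats that are not separated. Noisy reads and non-uniform sampling also need new arguments, because FlowBridging draws information from read counts.

## References

1. V. Bagaria, J. Ding, D. Tse, Y. Wu, J. Xu. Hidden Hamiltonian cycle recovery via linear programming. *Oper. Res.* 68 (2020).
2. A. Bankevich. Supregraph: enabling information-optimal assembly graph representation of a read set. arXiv:2604.21951.
3. G. Bresler, M. Bresler, D. Tse. Optimal assembly for high throughput shotgun sequencing. arXiv:1301.0068.
4. M. Ghodsi. Constructing a genome assembly that has the maximum likelihood. arXiv:1302.4391.
5. G. Grimmett. *Percolation*, 2nd ed. Springer, 1999.
6. G. Kamath, I. Shomorony, F. Xia, T. Courtade, D. Tse. HINGE: long-read assembly achieves optimal repeat resolution. *Genome Res.* 27 (2017).
7. K.-K. Lam, A. Khalak, D. Tse. Near-optimal assembly for shotgun sequencing with noisy reads. arXiv:1402.6971.
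8. E. Lander, M. Waterman. Genomic mapping by fingerprinting random clones: a mathematical analysis. *Genomics* 2 (1988).
9. P. Medvedev, M. Brudno. Maximum likelihood genome assembly. *J. Comput. Biol.* 16 (2009).
10. E. Myers. The fragment assembly string graph. *Bioinformatics* 21, Suppl. 2 (2005).
11. P. Pevzner. DNA physical mapping and alternating Eulerian cycles in colored graphs. *Algorithmica* 13 (1995).
12. I. Shomorony, G. Kamath, F. Xia, T. Courtade, D. Tse. Partial DNA assembly: a rate-distortion perspective. arXiv:1605.01941.
13. I. Shomorony, S. Kim, T. Courtade, D. Tse. Information-optimal genome assembly via sparse read-overlap graphs. *Bioinformatics* 32 (2016).
14. E. Ukkonen. Approximate string-matching with q-grams and maximal matches. *Theoret. Comput. Sci.* 92 (1992).
15. A. Varma, A. Ranade, S. Aluru. An improved maximum likelihood formulation for accurate genome assembly. *Proc. ICCABS*, 2011.
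16. B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.

## A Preliminaries

**Lemma 5.** *No substring of $\mathbf s$ of length at least $L-1-\rho$ has a period $q$ with $1\le q\le\rho$.*

*Proof.* If $\rho\ge1$, then $L\ge10f$ and $L-1-\rho\ge K+f\rho$. Such a substring would contain $f+1$ occurrences of its first $K$-mer. ∎

**Time.** Walks in $\mathbb B$ may use edges in either direction. Time increases by one on a forward edge and decreases by one on a backward edge. We write a vertex at time $t$ on the integer coordinates $[t,t+L-2]$. An edge between times $t$ and $t+1$ lies in *slot* $t$, and is written on $[t,t+L-1]$.

Adjacent vertices agree on their common coordinates. Hence:

$$\text{the vertices of a walk confined to times }[t_0,t_1]\text{ agree on }[t_1,\,t_0+L-2]. \tag{2}$$

Also, a directed path with at most $L-1$ edges is determined by its length and its end vertices.

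**Tracks.** A *track* is one of the $G$ shifts of $\mathbf s$, written periodically on the coordinates. It *passes through* a timed vertex or edge if it agrees with it. The number of tracks that do so is the multiplicity $m$ of that vertex or edge.

Let $T\le\rho$, and consider tracks that agree on the *core* $[T,L-2]$. In a slot $t\in[0,T)$, the *left half* of a track or edge is its content on $[t,L-2]$. The *right half* is its content on $[T,t+L-1]$. The two halves determine the edge.

Two or three such tracks agree on a maximal interval $[\beta,\alpha+L-2]$ containing the core, and so define a repeat or triple repeat. Their left halves all agree exactly when $t\ge\beta$, and their right halves exactly when $t<\alpha$. The windows of the copies thus occupy the slots $W=[\alpha,\beta)\subseteq[0,T)$. Two tracks through a common vertex have an empty window.

For three tracks forming $Y$, let $W^\circ(Y)=W_{12}\cap W_{13}\cap W_{23}$ be the intersection of the three pair windows. These are the slots with three distinct left halves and three distinct right halves. In the obvious notation, $P=\beta-\min\beta_{ij}$ and $Q=\max\alpha_{ij}-\alpha$. So (1) becomes

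$$\tau(Y)=2|W(Y)|+|W^\circ(Y)|. \tag{3}$$

Finally, let $Y\in\mathcal T$ have the nonempty window $[\alpha,\beta)$. Its *cluster* consists of the $f_Y$ tracks that agree with it on $[\beta+\rho,\alpha-\rho+L-2]$. Suppose a walk is confined to times $[\alpha-\rho,\beta+\rho]$ and meets a track of $Y$. By (2), every track that it meets belongs to the cluster.

## B Lower bounds on coverage depth

### B.1 Proof of Theorem 1

We follow the pairing method of Le Cam and Assouad [16].

**Rearrangements.** View $\mathbf s$ as a closed walk in $\mathbb B$. For $Y\in\mathcal Y$, its three windows are directed paths $u_i\to v_i$ with $\Delta$ edges. Each $u_i$ ends with the word $Y$ and each $v_j$ begins with it. So there is a path $u_i\to v_j$ of the same length, whose edges take their left halves from track $i$ and their right halves from track $j$.

For each $Y$, choose $\pi_Y$ in the cyclic group of order 3 acting on $\{1,2,3\}$. Replace the windows by the paths $u_i\to v_{\pi_Y(i)}$. Let $\mathcal C$ be the set of choices $\pi=(\pi_Y)$ that give a single closed walk. Each spells a sequence of length $G$. The first $K$ letters of an edge lie in its left half, so the $K$-mer counts are unchanged.

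Given $\pi\in\mathcal C$ and $Y$, deleting the three paths at $Y$ leaves three strands. Of the other two values of $\pi_Y$, one closes each strand on itself and the other reverses their cyclic order. The latter defines a *partner* $\pi^Y\in\mathcal C$, and $\pi\mapsto\pi^Y$ is an involution.

**Partners spell different sequences.** Under (S2), each strand contains a unique $K$-mer, and the cyclic order of these is reversed.

Under (S1), suppose $P<\Delta$; the case $Q<\Delta$ is symmetric. In the first slot of the window, the three left halves are distinct and the right halves are not all equal. So some edge used there by $\pi$ is not used there by $\pi^Y$. It cannot appear in another slot of these paths, since $Y$ would then have a period forbidden by Lemma 5. Hence the $L$-mer counts differ.

**Coupling.** Compare any two values of $\pi_Y$. They differ by a 3-cycle, which maps one element of any given pair to the other. In a slot outside $W^\circ(Y)$, two left halves or two right halves coincide, so the two choices have an edge in common.

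Match one such edge in each of these slots. By (3), this leaves $\tau(Y)$ unmatched positions on each side, which we call a *private set*. Each value of $\pi_Y$ has two private sets, one for each other value. A private set contains no read start with probability $p_Y=e^{-\lambda\tau(Y)}$.

Let $E_{\pi,Y}$ be the event that the private set of $\pi$ against $\pi^Y$ has no read, while both private sets at every other member of $\mathcal Y$ have reads. The windows are disjoint, so
$$\mathbb P(E_{\pi,Y})\ge p_Y\Big(1-2\sum_{Y'\ne Y}p_{Y'}\Big).$$
The matching shows that the law of the reads under $\pi$, restricted to $E_{\pi,Y}$, equals their law under $\pi^Y$, restricted to $E_{\pi^Y,Y}$. Any output is wrong for at least one of the two partners.

For fixed $\pi$, the events $E_{\pi,Y}$ are disjoint. The average error over $\mathcal C$ is therefore at least
$$\frac12\sum_Yp_Y\Big(1-2\sum_{Y'\ne Y}p_{Y'}\Big).$$

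This proves the claim for a single $Y$, and gives error at least $1/16$ if some $p_Y\ge1/8$. Otherwise, pass to a subfamily whose sum lies between $\min\{\sum p_Y,1/8\}$ and $1/4$. It is still separated, and the bound follows.

**Existence of a family.** The three windows of any $Y\in\mathcal T$ are disjoint by Lemma 5. If a window of $Y'\in\mathcal T$ meets one of $Y$, align the two at a shared position. The tracks of $Y'$ then lie in the cluster of $Y$. So at most $\binom f3$ triple repeats, including $Y$, conflict with $Y$. Choosing greedily in decreasing order of $p_Y$ proves the last claim. ∎

### B.2 Proof of Proposition 2

The two sequences have the same $L$-mers, except for one $\mathtt A^L$ in the first and one $\mathtt C^L$ in the second. With probability $e^{-\lambda}$ that position has no read, and the reads then have the same law under both sequences. This gives the error bound.

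Now take one read at every other position. These reads cover both sequences. Each repeat lies within one run of a letter and has a copy at the start of that run, so no repeats are interleaved.

All triple repeats have $\Delta\ge1$. A copy can be unbridged only if its window is the single omitted position. This happens only for the middle copy of the triple repeat of length $L-2$. ∎

## C Proofs for the algorithm

If some triple repeat has length at least $L-1$, then $\tau=0$ for it and Theorem 3 is trivial. We therefore assume that $m\le2$ on all vertices and edges.

### C.1 Circuits

A *circuit* $Z$ is a simple cycle of the undirected graph underlying $\mathbb B$, together with a direction of traversal. Its signed indicator $z$ is required to satisfy $0\le m+z\le2$. Its edges are of four types, with counts denoted as follows.

| Type | Change from $m$ to $m+z$ | Count |
|---|---|---|
| new | $0\to1$ | $Z_{01}$ |
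| doubled | $1\to2$ | $Z_{12}$ |
| lost | $1\to0$ | $Z_{10}$ |
| halved | $2\to1$ | $Z_{21}$ |

The *displacement* of $Z$ is $q=Z_{01}+Z_{12}-Z_{10}-Z_{21}$. We call $Z$ *active* if no lost edge is a read and $\Phi(z)\ge0$. A circuit with no vertex in $\mathbf s$ has only new edges and is never active, so we ignore such circuits.

We bound the probability that each circuit is active and then sum, as is customary for planted structures (see, for example, [1]).

**Lemma 6.** *Every circuit satisfies*
$$\mathbb P(Z\text{ active})\le\exp\big(-\lambda[(1-\delta)Z_{01}+\delta|Z|/24]\big). \tag{4}$$
*If $q=0$, then also*
$$\mathbb P(Z\text{ active})\le\exp\big(-\lambda\max\{Z_{01},Z_{10}\}\big). \tag{5}$$

*Proof.* Let $X$ and $X'$ count the reads on doubled and halved edges. They are Poisson with means $\lambda Z_{12}$ and $2\lambda Z_{21}$. Activity means that the lost edges have no reads and that $(X-X')\ln2\ge\hat\lambda q$.

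For $\theta\in[0,1]$, apply Markov's inequality to $2^{\theta(X-X')}$. With $g(\theta)=1+\theta-2^\theta$, the probability is at most
$$e^{\theta(\lambda-\hat\lambda)q}\exp\big(-\lambda[\theta Z_{01}+(1-\theta)Z_{10}+g(\theta)Z_{12}+g(1-\theta)Z_{21}]\big).$$
Taking $\theta=0$ and $\theta=1$ gives (5).

For (4), take $\theta=1-\delta/2$. The function $g$ is concave, vanishes at $0$ and $1$, and has $g(1/2)>1/12$. Hence $g(\theta)$ and $g(1-\theta)$ are at least $\delta/12$, and the bracket is at least $(1-\delta)Z_{01}+\delta|Z|/12$. The first factor is at most $e^{\lambda\delta|Z|/24}$. ∎

### C.2 Short circuits

Call $Z$ *short* if $|Z|\le\rho$, and *long* otherwise.

A short circuit has $q=0$. Indeed, traverse it from a vertex $v$ of $\mathbf s$. We return to $v$ at time $q$. By (2), a word of length at least $L-1-\rho$ then occurs in $v$ at two offsets differing by $|q|\le\rho$. Lemma 5 forces $q=0$.

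The vertices of a short circuit thus have well-defined times, which we take to fill $[0,T]$. Each slot $t\in[0,T)$ contains the same number $w_t$ of forward and backward edges. The *tracks of $Z$* are those that pass through one of its vertices. They all agree on the core.

**Lemma 7.** *In a short circuit, $w_t\ge2$ for every slot. If $w_t=2$, then:*

1. *tracks through vertices at times $\le t$ have only two left halves in slot $t$;*
2. *tracks through vertices at times $>t$ have only two right halves in slot $t$;*
3. *the two backward edges differ in both halves, and the forward edges are the other two combinations of these halves.*

*Proof.* Deleting the edges of slot $t$ leaves $w_t$ arcs at times $\le t$, alternating with $w_t$ arcs at times $>t$. By (2), each earlier arc has a single left half and each later arc a single right half.

A deleted edge joins an earlier arc to a later one, and is determined by their halves. Each arc meets one forward and one backward deleted edge. If $w_t=1$, the two deleted edges would be equal, which is impossible. If $w_t=2$, the four distinct edges are the four combinations of arcs. ∎

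A *switch* is a short circuit with exactly two tracks. By Lemma 7, its backward edges are the edges of these two tracks in slots $[0,T)$, and these slots are exactly the window of the pair. Its forward edges are new, and form the two paths that cross from one track to the other.

A switch therefore has two sources and two sinks, with one directed path from each source to each sink. Its vertices have multiplicity at most 1. It has $\Phi(z)=0$ when active, and it is active exactly when both copies of its repeat are unbridged.

**Lemma 8.** *If a short circuit is not a switch, then three of its tracks form a triple repeat $Y$ with $\tau(Y)\le\max\{Z_{01},Z_{10}\}$.*

*Proof.* **Case 1: no edge is halved.** Then $Z_{10}=\sum_tw_t$.

The backward edges of slot $t$ lie on at least two tracks, which meet $Z$ at both times $t$ and $t+1$. If at most two tracks met $Z$ at each time, they would be the same two throughout, and $Z$ would be a switch.

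So three tracks meet $Z$ at a common time. Let $Y$ be their triple repeat. In any slot with $w_t=2$, Lemma 7 shows that two of them share a half, so that slot is not in $W^\circ(Y)$. By (3),
$$\tau(Y)\le2T+\#\{t:w_t\ge3\}\le Z_{10}.$$

**Case 2: some edge is halved.** Two tracks pass through this edge, and a third passes through another backward edge in its slot. These three have $W^\circ=\emptyset$, so $\tau\le2T$. Let $2\sigma$ be the least value of $\tau$ over all triples of tracks of $Z$. Then $\sigma\le T$, and we must show that $\max\{Z_{01},Z_{10}\}\ge2\sigma$.

An *arm* is a maximal run of forward edges or of backward edges. Since $w_t\ge2$, there are at least two arms of each kind. Call a backward arm *heavy* if it contains a halved edge.

Let $v$, at time $t$, be the earlier end of a heavy arm $A$, and let $F$ be the forward arm that meets it there. Both consist of edges directed away from $v$. We choose three tracks.

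- Let $a$ be the number of lost edges on $A$ between $v$ and the first halved edge. Let tracks 1 and 2 pass through that halved edge.
- If the first edge of $F$ is in $\mathbf s$, put $b=0$ and let track 3 pass through it. Otherwise follow $F$ along $b$ new edges to the next vertex of $\mathbf s$, and let track 3 pass through that vertex.

At coordinate $t+L-1$, tracks 1 and 2 carry the last letter of the first edge of $A$. Track 3 carries the last letter of the first edge of $F$. These letters differ, so the three tracks are distinct.

The three tracks meet a subpath of $Z$ confined to times $[t,t+\max(a,b)]$. By (2), their window has at most $\max(a,b)$ slots. Also $W^\circ=\emptyset$, because tracks 1 and 2 share a vertex. Hence
$$\max(a,b)\ge\sigma.$$
By symmetry, the same holds at the later end of $A$. The runs of lost edges counted at different ends of heavy arms are disjoint.

Suppose there are at least two heavy arms. If two of their ends have $a\ge\sigma$, then $Z_{10}\ge2\sigma$. Otherwise at least three ends have $b\ge\sigma$. These involve at least two forward arms, so $Z_{01}\ge2\sigma$.

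Suppose there is exactly one heavy arm. Every slot contains a lost edge outside it, so $Z_{10}\ge T+a\ge\sigma+a$ for either end. We are done unless both ends have $b\ge\sigma$. In that case they meet different forward arms, and again $Z_{01}\ge2\sigma$. ∎

**Lemma 9.** *The probability that some short circuit other than a switch is active is at most $\sum_{Y\in\mathcal T}f_Y!\,e^{-\lambda\tau(Y)}$.*

*Proof.* Assign each such circuit to a triple repeat $Y$ given by Lemma 8. Then $Y\in\mathcal T$, since its window lies in $[0,T)$. By (5), the circuit is active with probability at most $e^{-\lambda\tau(Y)}$.

Fix $Y$ and its coordinates, with window $[\alpha,\beta)$. Every circuit assigned to $Y$ is confined to times $[\alpha-\rho,\beta+\rho]$, and its tracks lie in the cluster of $Y$.

Over these times, the $f_Y$ tracks of the cluster form an integer flow on timed edges. Adding $z$ gives a nonnegative integer flow with the same sources and sinks, which decomposes into $f_Y$ directed paths. Each path has at most $3\rho\le L-1$ edges, so it is determined by its ends. Thus $z$ is determined by a permutation of the cluster. ∎

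**Lemma 10.** *The probability that two distinct active switches share a vertex is at most $\sum_{Y\in\mathcal T}\binom{\binom{f_Y}2}{2}e^{-\lambda\tau(Y)}$.*

*Proof.* Align the two switches at a shared vertex $v$, at time $t$. Their windows $W$ and $W'$ together form an interval of at most $\rho$ slots, and we take the core for this interval. Their pairs of tracks are different, since a pair determines its switch.

Each slot of $W\cup W'$ requires at least two tracks to have no read there, and each slot of $W\cap W'$ at least three. These are distinct positions of $\mathbf s$ by Lemma 5. So both switches are active with probability at most
$$\exp\big(-\lambda[2|W\cup W'|+|W\cap W'|]\big).$$
By (3), this is at most $e^{-\lambda\tau(Y)}$ for any triple $Y$ of their tracks with $W^\circ(Y)\subseteq W\cap W'$. If the pairs share a track, their three tracks form such a triple.

Otherwise let the pairs be $\{1,2\}$ and $\{3,4\}$. The vertex $v$ takes its letters left of the core from some $i\in\{1,2\}$, and also from some $k\in\{3,4\}$. It takes those right of the core from some $j\in\{1,2\}$, and also from some $l\in\{3,4\}$.

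Let $Y$ be formed by tracks $1,2,k$, so that $W^\circ(Y)\subseteq W$. In slots $\ge t$, tracks $k$ and $i$ have the same left half. In slots before $W'$, tracks $k$, $l$ and $j$ have the same right half. Hence $W^\circ(Y)\subseteq W'$ as well.

In both cases $Y\in\mathcal T$, and the two switches are determined by two pairs of tracks in its cluster. ∎

### C.3 Long circuits

**Lemma 11.** *For a suitable $C_f$, the probability that some long circuit is active is at most $\mathcal R-Ge^{-\lambda L}$, whenever $\mathcal R<1$.*

*Proof.* We may assume $\lambda L\ge1$, since otherwise $\mathcal R\ge1$.

**Steps.** Cut a circuit at its vertices in $\mathbf s$. Each resulting *step* is an edge of $\mathbf s$, or a directed path of new edges, which we call a *jump*. A jump with $h$ edges is *far* if $h\ge L-K$, and *near* otherwise.

Consider a near jump from $u$ at time $t$. Take a track through $u$ and a track through the last vertex of the jump. They agree on $[t+h,t+L-2]$. They disagree on both adjacent coordinates, because the first and last edges of the jump are new. So they form a repeat of length at least $K$, and this repeat determines the jump.

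The second track contains the last $K$ letters of $u$. Hence at most $f$ near jumps leave $u$, and there are at most $f+4$ choices for a step from $u$ that is not far.

We record a far jump only by its length and its last vertex. This loses nothing: activity and the bound (4) do not depend on its inner vertices.

**Blocks.** From a chosen starting vertex, group the steps into blocks, ending a block as soon as it has more than $\rho$ edges. Only the last block can be incomplete, and a far jump always ends a block. The *body* of a block consists of all its steps but the last. It is a simple path with at most $\rho$ edges.

We claim that at most $DL$ bodies start at a given vertex, where $D=(f+4)^{3f^2}$. Put that vertex at time $0$. By (2), all vertices of such bodies carry the same word on $[\rho,L-2-\rho]$. This word has length at least $K$, so at most $f$ tracks are involved. Each ordered pair of them accounts for at most one jump.

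Call a timed vertex *special* if it is the start, an end of one of these jumps, or the first or last common vertex of two of these tracks. There are at most $3f^2$ special vertices. At any other vertex the body must continue along its track. It has at most $f+4$ choices at a special vertex, and visits each at most once. The number of steps takes at most $\rho+1\le L$ values, which proves the claim.

**Summation.** The bound (4) is a product of weights over the edges. Put $M=(f+4)DL$. From a given vertex, the complete blocks without a far jump have total weight at most
$$\mu_1=Me^{-\delta\lambda L/(240f)}.$$
The blocks ending in a far jump have total weight at most
$$DLG\sum_{h\ge L-K}e^{-(1-\delta)\lambda h}\le\mu_2:=3DL^2Ge^{-(1-\delta)\lambda(L-K)}.$$
Here we used $(1-e^{-y})^{-1}\le1+1/y$. For $C_f$ large, $\mathcal R<1$ implies $\mu_1+\mu_2\le1/2$.

Start a circuit that has a far jump at the end of that jump. There are at most $G$ starting vertices. The last block has a prescribed final vertex, which saves a factor $G$. These circuits contribute at most
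$$\mu_2\sum_{j\ge0}(\mu_1+\mu_2)^j\le2\mu_2.$$

A circuit without a far jump has a near jump, or lies in the graph of $\mathbf s$. In the latter case it contains a branching vertex, unless that graph is a single cycle. Starts of near jumps and branching vertices number at most two per repeat of length at least $K$. So $2n+1$ starting vertices suffice.

Such a circuit consists of at least one complete block, followed by at most one incomplete block. These circuits contribute at most $2(2n+1)(1+M)\mu_1$. Taking $C_f$ large enough completes the proof. ∎

### C.4 Proof of Theorem 3

Assume $\mathcal R<1$. By Lemmas 9–11, outside an event of the probability stated in the theorem, all of the following hold:

1. a read starts among every $L$ consecutive positions;
2. condition (a) holds;
3. every active circuit is a switch;
4. active switches are pairwise vertex-disjoint.

We show that the algorithm then returns $\mathbf s$.

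**Claim 1.** *The free edges are exactly the edges of the active switches contained in $H$. Every maximizer equals $m$ on all other edges.*

By item 1, consecutive reads overlap or abut. So $H$ contains every edge of $\mathbf s$, and $m$ is feasible.

Let $x$ be a maximizer. Decompose $x-m$ into unit flows $z_i$ around simple cycles, each agreeing in sign with $x-m$. Both $m+z_i$ and $x-z_i$ lie edgewise between $m$ and $x$, so both are feasible. Maximality of $x$ gives $\Phi(z_i)\ge0$.

Each $z_i$ is therefore active. By item 3 it is a switch, so $\Phi(z_i)=0$ and $m$ is also a maximizer. Conversely, adding any active switch in $H$ to $m$ gives a maximizer. This proves the claim.

**Claim 2.** *In the contracted graph, $\mathbf s$ gives an Eulerian cycle that visits each vertex at most twice. No two vertices are visited alternately.*

A vertex of multiplicity 2 belongs to a unique repeat of length at least $L-1$. The vertices of that repeat form a directed path whose edges have multiplicity 2. No vertex recurs on this path, since that would give it a third occurrence or make $\mathbf s$ a power.

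These paths are pairwise disjoint, and contain all edges of multiplicity 2. They are disjoint from the switches, whose vertices have multiplicity at most 1. The active switches are disjoint from one another by item 4.

So each such path, and each active switch in $H$, becomes one vertex visited twice. All other vertices are visited once, and every remaining edge is used once.

A vertex visited twice corresponds to a repeat with both copies unbridged. Each visit occupies an interval of positions of $\mathbf s$ that contains the start of the corresponding copy, and these intervals are disjoint. Alternating visits would therefore give an unbridged interleaved pair, contrary to item 2.

**Claim 3.** *This Eulerian cycle is unique.*

This is the classical argument (compare [11]). If no vertex is visited twice, the graph is a cycle. Otherwise choose a shortest subwalk between the two visits to some vertex $v$. By Claim 2, its inner vertices are visited only once. Every Eulerian cycle must traverse this subwalk between the other incoming edge and the other outgoing edge of $v$. Delete the subwalk and use induction.

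Finally, within each contracted component there is exactly one directed path from a given entry to a given exit. Step 4 therefore spells $\mathbf s$. ∎

## D Coverage depth calculations

*Proof of Corollary 4.* We use [5, Theorem 2.38]: if an increasing event depends on finitely many independent Bernoulli variables of parameter $p$, its probability $h$ satisfies $h(p^\gamma)\le h(p)^\gamma$ for $\gamma\ge1$.

Failure of (a) is increasing in the indicators that positions have no read, and these have parameter $e^{-\lambda}$. Hence $P_{\rm int}(\lambda)\le P_{\rm int}(\lambda_0)^{1+\eta}$. Also $S(\lambda)\le S(\lambda_0)^{1+\eta}$. The first two terms of Theorem 3 thus total at most $\Lambda(f)(B\epsilon)^{1+\eta}$, which is at most $\epsilon/2$ for small $\epsilon$.

It remains to show that $\mathcal R\to0$. In case 1, $\lambda L\ge(1+\eta-o(1))\ln G$. Choose $\delta\in(0,\frac12]$ with $(1-\delta)(1+\eta)>1$. Both terms of $\mathcal R$ are then bounded by negative powers of $G$.

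In case 2, take $\delta=\frac12$. Since $(n+1)L^2\le G^4$ and $L-K\ge L/2$,
$$\mathcal R\le C_f\big(G^4e^{-\lambda L/(480f)}+G^3e^{-\lambda L/4}\big)\to0. \qquad∎$$
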